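\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

\begin{document}
\title{Cube-Root Limits on the Step Size and Deviation of Proportionate-type LMS Algorithms with Independent White Gaussian Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analyses of the $L$ tap proportionate-type least mean square (Pt-LMS) algorithm that treat the gains as independent of the weight error give a step size limit $\mu<2/L$ and a mean square deviation (MSD) of at least $\mu L\sigma^2/2$. We determine, up to absolute constants, how far weight-dependent gains can improve these values. The regressors are independent standard Gaussian vectors, the noise is Gaussian with variance $\sigma^2$, and the gains sum to $L$ and are at most $\Gamma\le L$. The largest step size at which some causal gain rule keeps the MSD bounded is of order $\min(\Gamma^{1/3},L^{1/4})/L$, which is $L^{-3/4}$ without a peak constraint. Every causal rule has time-averaged MSD at least a constant times $\Gamma^{-1/3}\mu L\sigma^2$. As $\mu\to0$, the usual Pt-LMS recursion attains this order on systems with at most $L\Gamma^{-4/3}$ active taps, if its gain function is tuned to $\mu$ and $\sigma$.
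\end{abstract}

\section{Introduction}
Echo paths and multipath channels often have long impulse responses in which only a few taps matter. Proportionate adaptive filters exploit this by giving each tap its own share of the step size. The family began with the proportionate normalized LMS algorithm \cite{dutt}, and many other gain functions followed \cite{bg,dd}. Gogineni and Mula \cite{gm} studied the unnormalized version, Pt-LMS, which is cheaper in hardware \cite{mgd}. They derived a range of stable step sizes and a formula for the steady-state MSD. A later conference paper \cite{spa} reports that this MSD is universal within the family.

The analysis in \cite{gm} uses two independence assumptions. The first separates the regressor from the current weights, and it is exact when successive regressors are independent. The second separates the gains from the weight error, although the gains are computed from the weights. Frozen gains are used in later work as well \cite{lima}. With white Gaussian regressors, the second assumption implies that no choice of gains can push the step size beyond $2/L$, or the MSD below $\mu L\sigma^2/2$. For a fixed gain matrix this reflects the familiar trace bound on the LMS step size \cite{db}.

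In this paper we take independent white Gaussian regressors and drop the second assumption. Both barriers can then be broken by unbounded factors, and we find the order of the best possible factors. If the gains have average one and peak $\Gamma$, the step size limit grows by $\min(\Gamma^{1/3},L^{1/4})$ (Theorems~\ref{t1} and~\ref{t3}). For small step sizes and sufficiently sparse systems, the MSD falls by $\Gamma^{1/3}$ (Theorems~\ref{t2} and~\ref{t4}). The two impossibility results cover all causal gain rules, including those that know the true system.

The closest work on gain design is that of Wagner and Doroslova\v{c}ki, who optimized the gains one step at a time by water filling \cite{wd1} and studied the conditional density of the Pt-LMS weight deviations \cite{wd2}. The mechanism behind our constructions is known from stochastic gradient descent: noise that grows with a parameter concentrates that parameter near zero \cite{hao,prf}. The use of a concave potential to measure this effect comes from \cite{hao}. Lyapunov functions defined as minima are standard for switched systems \cite{gc}. We know of no earlier step size or MSD limit of the orders above.

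\section{Proportionate-type LMS Algorithm}
The unknown system $\bw_{opt}\in\mathbb R^L$ is observed through $d(n)=\bu^T(n)\bw_{opt}+v(n)$. Throughout, the vectors $\bu(n)\sim N(\mathbf 0,\mathbf I_L)$ and the noise samples $v(n)\sim N(0,\sigma^2)$ are all independent. Starting from a deterministic $\bw(0)$, the filter runs
\begin{equation}\label{upd}
\bw(n+1)=\bw(n)+\mu\,\bG(n)\bu(n)e(n),\qquad e(n)=d(n)-\bu^T(n)\bw(n),
\end{equation}
with $\bG(n)=\operatorname{diag}(g_1(n),\dots,g_L(n))$. In \cite{gm} the gains are
\begin{equation}\label{gain}
g_l=\frac{\gamma_l}{\frac1L\sum_m\gamma_m},\qquad
\gamma_l=\max\big(\rho\gamma_{min},\mathrm F[|w_l|]\big),\qquad
\gamma_{min}=\max\big(\delta,\max_m \mathrm F[|w_m|]\big),
\end{equation}
where $0<\rho\le1$, $\delta>0$ and $\mathrm F\ge0$.

More generally, for $1\le\Gamma\le L$, we call a gain rule \emph{$\Gamma$-admissible} if $\bG(n)$ is determined by the data before time $n$ and
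\[
0\le g_l(n)\le\Gamma,\qquad \sum_l g_l(n)=L.
\]
The rule may depend on $\bw_{opt}$, $\mu$ and $\sigma$. For every $\mathrm F$, the rule \eqref{gain} is admissible with $\Gamma=\min(1/\rho,L)$. We put
\[
\Lambda=\min(\Gamma^{1/3},L^{1/4}).
\]

The weight error is $\bx(n)=\bw_{opt}-\bw(n)$. We write $D_-$ and $D_+$ for the lower and upper limits of $N^{-1}\sum_{n<N}E\|\bx(n)\|^2$. Both equal the steady-state MSD when it exists. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Performance Limits of Proportionate-type LMS Algorithms}
\subsection{Weight Error Recursion}
Fix a time $n$ and condition on the past. Put $a_l=\mu g_l$ and $\tau^2=\|\bx\|^2+\sigma^2$, and mark values at time $n+1$ by a prime. Then $\bx'=\bx+\bxi$ with $\xi_l=-a_lu_le$. The pair $(u_l,e)$ is Gaussian with variances $1$ and $\tau^2$ and covariance $x_l$. Hence
\begin{equation}\label{mom}
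E\xi_l=-a_lx_l,\qquad a_l^2\tau^2\le E\xi_l^2\le3a_l^2\tau^2,\qquad E|\xi_l|^p\le C(a_l\tau)^p\quad(1\le p\le12).
\end{equation}
Minkowski's inequality gives $E\|\bxi\|^4\le C\|\ba\|^4\tau^4$. From $EY^2\le(E|Y|)^{2/3}(EY^4)^{1/3}$ we then get
\begin{equation}\label{mom1}
E|\xi_l|\ge c\,a_l\tau,\qquad E\|\bxi\|\ge c\|\ba\|\tau.
\end{equation}

For comparison, suppose that $\bG$ had a fixed distribution independent of $\bx$, and that $\sigma>0$. By \eqref{mom}, a steady state with finite MSD $D$ would satisfy $2E[a_l]E[x_l^2]\ge E[a_l^2](D+\sigma^2)$. Since $E[a_l^2]\ge E[a_l]^2$, summation gives $D\ge\frac12\mu L(D+\sigma^2)$. Thus
\begin{equation}\label{frozen}
\mu<2/L,\qquad D\ge\mu L\sigma^2/2.
\end{equation}
These are the values to be improved. We do not use this independence again.

\subsection{A Drift Relation for Arbitrary Gains}
In place of a weighted energy, we follow a smoothed $\ell_1$ norm. Let $\beta=\min(\mu\Gamma,1)$. For a scale $s>0$ define
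\[
\psi(t)=\big(\sqrt{|t|+s}-\sqrt s\big)^2,\qquad
\Psi_s(\bx)=\sum_l\psi(x_l)+\frac{A}{\sqrt\beta}(\tau-\sigma),
\]
where $A$ is an absolute constant chosen below. Also put
\[
W(t)=s^{-1/2}(|t|+s)^{3/2},\qquad W_s(\bx)=\sum_lW(x_l).
\]
Then $|\psi'|\le1$ and $\psi''=1/(2W)$. We assume $\tau>0$ and treat the two parts of $\Psi_s$ in turn.

By symmetry, take $t=x_l\ge0$. The function
\[
B(y)=\psi(t-y)-\psi(t)+y\psi'(t)=\int_0^y(y-r)\psi''(t-r)\,dr
\]
is convex and nonnegative, with $B(0)=0$. If $0\le y\le2(t+s)$, then $|t-r|+s\le3(t+s)$ in the integral, so $B(y)\ge cy^2/W(t)$. If $y>2(t+s)$, the range $t\le r\le t+s$ alone gives $B(y)\ge cy$. Therefore $B(y)\ge cy^2/(W(t)+y)$ for all $y\ge0$.

Since $E\xi_l\le0$, the negative part of $\xi_l$ has mean at least $E|\xi_l|/2\ge ca_l\tau$. Jensen's inequality gives
\[
E\psi(x_l')-\psi(x_l)\ge-a_l|x_l|+\frac{c\,a_l^2\tau^2}{W(x_l)+a_l\tau}.
\]
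We sum over $l$, apply the Cauchy--Schwarz inequality to both terms, and use $\sum_la_l=\mu L$:
\begin{equation}\label{part1}
\sum_l\big(E\psi(x_l')-\psi(x_l)\big)\ge-\|\ba\|\|\bx\|+\frac{c(\mu L)^2\tau^2}{W_s(\bx)+\mu L\tau}.
\end{equation}

The second part of $\Psi_s$ compensates for the negative term. We claim that, for large $A$,
\begin{equation}\label{part2}
\frac A{\sqrt\beta}(E\tau'-\tau)\ge\|\ba\|\|\bx\|-C\sqrt\beta\,\frac{\|\bx\|^2}{\tau}.
\end{equation}
By \eqref{mom1} and $\tau'\ge\|\bxi\|-\tau$, there is an absolute $C_0\ge1$ such that $E\tau'-\tau\ge c\|\ba\|\tau$ whenever $\|\ba\|\ge C_0$. As $\beta\le1$, this settles that case.

If $\|\ba\|<C_0$, then $a_l\le C_0\beta$ for every $l$. For $0<\alpha\le1$ let $Y=(2\bx^T\bxi+\alpha\|\bxi\|^2)/\tau^2$. Then
\[
\tau'/\tau\ge\sqrt{(1+Y)_+}\ge1+Y/2-Y^2/2.
\]
Using \eqref{mom} and $E(\bx^T\bxi)^2\le3\tau^2\sum_la_l^2x_l^2$, we find
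\[
EY\ge\alpha\|\ba\|^2-C\beta\|\bx\|^2/\tau^2,\qquad
EY^2\le C\alpha^2\|\ba\|^4+C\beta\|\bx\|^2/\tau^2.
\]
A small absolute $\alpha$ gives $E\tau'-\tau\ge c\|\ba\|^2\tau-C\beta\|\bx\|^2/\tau$. The claim follows because
\[
\|\ba\|\|\bx\|\le\|\ba\|^2\tau/\sqrt\beta+\sqrt\beta\,\|\bx\|^2/\tau.
\]

Adding \eqref{part1} and \eqref{part2}, we obtain, for every $\Gamma$-admissible rule and every $s>0$,
\begin{equation}\label{drift}
E\Psi_s(\bx')-\Psi_s(\bx)\ge\frac{c(\mu L)^2\tau^2}{W_s(\bx)+\mu L\tau}-C\sqrt\beta\,\frac{\|\bx\|^2}{\tau}.
\end{equation}

\subsection{Limit on Mean-Square Stability}
Suppose that $\mu L\ge C_1\Lambda$ for a large constant $C_1\ge1$. In particular, $\beta\ge1/L$. We let the scale follow the error by defining
\[
U(\bx)=\sup_{s>0}\,s\big[\Psi_s(\bx)-Ls\big],\qquad
m=\|\bx\|_1+\frac A{\sqrt\beta}(\tau-\sigma)\le C\sqrt L\,\|\bx\|.
\]
Since $(|t|-s)/2\le\psi(t)\le|t|$, we have $(m-Ls)/2\le\Psi_s\le m$. It follows that
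\[
\frac{m^2}{24L}\le U\le\frac{m^2}{4L}\le C\|\bx\|^2.
\]
For $\bx\ne\mathbf0$, the supremum is attained at some $s\in[m/(24L),\,m/L]$. At this scale, the inequality $\sum_l|x_l|^{3/2}\le\|\bx\|_1^{1/2}\|\bx\|$ gives $W_s(\bx)\le C\sqrt L\,\|\bx\|$.

We keep the same $s$ to bound $U(\bx')$ from below. By \eqref{drift},
\[
EU(\bx')-U(\bx)\ge s\tau\big[c\min(\mu^2L^{3/2},\mu L)-C\sqrt\beta\big].
\]
The minimum is at least $C_1\sqrt\beta$. Indeed, $\mu L\ge C_1$. If $\Lambda=L^{1/4}$, then $\mu^2L^{3/2}\ge C_1^2$. If $\Lambda=\Gamma^{1/3}$, then
\[
\mu^2L^{3/2}=(\mu L)^{3/2}\sqrt\mu\ge C_1^{3/2}\sqrt{\mu\Gamma}.
\]
For large $C_1$ the bracket is therefore at least $\sqrt\beta\ge L^{-1/2}$. Also $s\tau\ge cm^2/L^{3/2}\ge cU/\sqrt L$. Hence
\[
EU(\bx')\ge(1+c/L)U(\bx),
\]
and this is trivially true at $\bx=\mathbf0$. Finally, $EU(\bx(1))>0$ unless both $\sigma$ and $\bx(0)$ vanish. This proves our first limit.

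\begin{theorem}\label{t1}
There is an absolute constant $C_1$ such that, if $\mu\ge C_1\Lambda/L$, then $E\|\bx(n)\|^2$ grows exponentially under every $\Gamma$-admissible rule, unless $\sigma=0$ and $\bw(0)=\bw_{opt}$. In particular, this holds for every admissible rule when $\mu\ge C_1L^{-3/4}$.
\end{theorem}

\subsection{Limit on the Steady-State MSD}
Now let $\sigma>0$ and $\mu>0$ be arbitrary, and suppose that $D_-<D<\infty$. Write $\langle\cdot\rangle$ for expectation followed by averaging over $n<N$. There are arbitrarily large $N$ with $\langle\|\bx\|^2\rangle\le D$.

We use \eqref{drift} at the fixed scale $s=\sqrt{D/L}$. For these $N$ we have $E\|\bx(N-1)\|^2\le ND$. By \eqref{mom}, $E\|\bx(N)\|^2=O(N)$, and so $E\Psi_s(\bx(N))=O(\sqrt N)$. The average of the left side of \eqref{drift} therefore tends to zero.

H\"older's inequality gives $\sum_l|x_l|^{3/2}\le L^{1/4}\|\bx\|^{3/2}$, whence $\langle W_s\rangle\le C\sqrt{LD}$. The first term on the right of \eqref{drift} increases with $\tau$ for fixed $W_s$, and $\tau\ge\sigma$. Jensen's inequality now yields
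\[
\frac{(\mu L)^2\sigma^2}{\sqrt{LD}+\mu L\sigma}\le C\sqrt\beta\,\frac D\sigma.
\]
If $\sqrt{LD}\ge\mu L\sigma$, then $\beta\le\mu\Gamma$ gives $D^{3/2}\ge c\,\sigma^3(\mu L)^{3/2}\Gamma^{-1/2}$. Otherwise, $\beta\le1$ gives $D\ge c\mu L\sigma^2$. Letting $D$ decrease to $D_-$ proves the second limit.

\begin{theorem}\label{t2}
For every system, every $\mu>0$ and every $\Gamma$-admissible rule,
\[
D_-\ge c\,\Gamma^{-1/3}\mu L\sigma^2.
\]
In particular, the gains \eqref{gain} satisfy $D_-\ge c\rho^{1/3}\mu L\sigma^2$ for every $\mathrm F$.
\end{theorem}

\section{Gain Rules that Attain the Limits}
\subsection{Mean-Square Stability up to the Step Size Limit}
We construct a gain map $\bG(\cdot)$ and a function $V$, comparable to $\|\bx\|^2$, such that for $\mu\le c\Lambda/L$,
\begin{equation}\label{goal}
EV\big(\bx-\mu\bG(\bx)\bu\bu^T\bx\big)\le(1-\epsilon)V(\bx)\qquad\text{for all }\bx,
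\end{equation}
with some $\epsilon>0$. The rule raises the gain of a group of the largest taps. If these taps hold enough energy, the higher gain dissipates it. Otherwise, the added gradient noise lowers a concave potential.

We choose a large integer $q$, then a small $\eta>0$, and then a small $\kappa>0$. All three are absolute constants. In this subsection $c$ and $C$ do not depend on them, and $C_q$ depends only on $q$. If $\Gamma<q^3$, then $\Lambda\le q$, and $\bG=\mathbf I$ with $V=\|\bx\|^2$ suffices. So assume $\Gamma\ge q^3$.

\subsubsection{Parameters}
Let $J\ge0$ be the largest integer with $q^{6J+3}\le L$ and $q^{9J/2+3}\le\Gamma$. Maximality gives $\Lambda\le q^{3J/2+5/2}$. Put
\[
k=\lfloor Lq^{-6J-3}\rfloor,\qquad b=\frac{\mu L}{2kq^{3J/2}},\qquad
\theta_j=q^{-3j},\qquad\theta=\theta_J,\qquad\Delta=\theta kb^2.
\]
Assume $\mu\le\kappa q^{-5/2}\Lambda/L$. Since $q^{6J+3}k\le L\le2q^{6J+3}k$, we have
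\begin{equation}\label{par}
kb\le\kappa,\qquad q^{9J/2}\le b/\mu\le\Gamma,\qquad
\mu^2L\le4q^{-3}\Delta,\qquad\theta^2L\le2q^3k.
\end{equation}

Let $n_{-1}=0$, $n_j=kq^{5j}$ for $0\le j\le J$, and $n_{J+1}=L$. \emph{Block} $j$ consists of the indices $n_{j-1}<l\le n_j$. Its threshold and weight are
\[
t_j=2\theta_{j-1}\quad(0\le j\le J+1),\qquad
\Omega_j=\min(\theta q^{13j},q^{6j})\quad(0\le j\le J),\qquad
\Omega_{J+1}=\theta^{-2}.
\]
The thresholds decrease with $j$, and the weights are nondecreasing. Note that $\Omega_j=\theta q^{13j}$ exactly when $j\le3J/7$. We write $j(l)$ for the block containing $l$.

\subsubsection{The Lyapunov function}
Let $h$ be the even function with $h(0)=0$ and
\[
h'(t)=\min\big\{2t/\theta,\ (1+t^{1/3})^{-1}\big\},\qquad t\ge0.
\]
Since $h'(t)/t$ is nonincreasing on $t>0$, we have $0\le h(t)-th'(t)/2\le|t|$. Its Taylor remainder $R=h(t+\xi)-h(t)-h'(t)\xi$ satisfies
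\begin{align}
R&\le\xi^2/\theta&&\text{for all }t,\label{h1}\\
R&\le16\xi^4/\theta_j^3&&\text{if }|t|\ge\theta_j,\ 0\le j\le J,\label{h2}\\
R&\le-\tfrac1{50}\theta_{j-1}^{-2/3}\xi^2+17\xi^4/\theta_j^3&&\text{if }\theta_j\le|t|\le\theta_{j-1},\ 1\le j\le J.\label{h3}
\end{align}
The first bound follows from $h''\le2/\theta$. For the others, if $|\xi|\le\theta_j/2$, use the formula $h''(t)=-\frac13t^{-2/3}(1+t^{1/3})^{-2}$, valid for $t\ge\theta/2$. If $|\xi|>\theta_j/2$, use $R\le2|\xi|$.

Given $\bz$, number its entries so that $|z_1|\ge\dots\ge|z_L|$, breaking ties by the original index. Define
\[
d_l=(|z_l|-t_{j(l)})_+,\qquad X_j=\Omega_j\sum_{l\in\text{block }j}d_l^4,\qquad X=\sum_jX_j,
\]
and
\[
Q(\bz)=k+\theta\sum_lh(z_l)+X,\qquad V(\bx)=\inf_{s>0}s^2Q(\bx/s).
\]
For each $y\ge0$, the derivative of $\Omega_j(y-t_j)_+^4$ in $y$ is nondecreasing in $j$. By an exchange argument, the sorted numbering minimizes $X$ over all numberings. We may therefore bound $Q$ after an update by keeping the old numbering.

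Uniformly on the unit sphere, $s^2Q(\bx/s)$ tends to infinity as $s\to0$ and as $s\to\infty$. Hence $V$ is continuous, homogeneous of degree two, and positive away from the origin. In particular, it is comparable to $\|\bx\|^2$, with constants depending on $L$ and $\Gamma$.

\subsubsection{Bounds at the minimizing scale}
For $\bx\ne\mathbf0$, let $s$ be the smallest minimizer, and put $\bz=\bx/s$ and $\tau=\|\bz\|$. Setting the derivative in $s$ to zero gives
\begin{equation}\label{stat}
\sum_l\Omega_{j(l)}\big(d_l^4+2t_{j(l)}d_l^3\big)=k+\theta\sum_l\big(h(z_l)-z_lh'(z_l)/2\big).
\end{equation}
The right side lies between $k$ and $k+\theta\sum_l(t_{j(l)}+d_l)$. Every block has $\Omega_jt_j^3\ge8\theta$, so $\theta d_l\le\theta t_{j(l)}+\Omega_{j(l)}d_l^4/8$. Also, $\theta\sum_lt_{j(l)}\le8q^3k$ by \eqref{par}. Consequently,
\begin{equation}\label{Xb}
X\le Cq^3k,\qquad \sum_l\Omega_{j(l)}d_l^2\le(L\theta^{-2}X)^{1/2}\le CL.
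\end{equation}

Next we bound $\tau$. We have $\sum_lt_{j(l)}^2\le C_qk$, and the sum of $d_l^2$ over block $j$ is at most $(n_jX_j/\Omega_j)^{1/2}$. By \eqref{Xb}, this is at most $C_qkq^{-j/2}$ for $3J/7<j\le J$, and at most $C_qk$ for $j=J+1$. Therefore
\begin{equation}\label{taub}
\tau^2\le C_qk+2\sum_{j\le3J/7}q^{-4j}(kX_j/\theta)^{1/2}\le C_qk\,\theta^{-1/2}.
\end{equation}

\subsubsection{The gain rule}
We select a set $S$ of taps and give them a common step size $a$.

\emph{Case 1.} Suppose that some $j\le3J/7$ satisfies
\begin{equation}\label{case1}
X_j\ge\eta^2\theta q^{6j}(\tau^2+k)^2/k.
\end{equation}
Take the smallest such $j$, and set $S=\{l\le n_j:|z_l|\ge t_j\}$ and $a=bq^{-6j}$.

\emph{Case 2.} Otherwise, \eqref{taub} gives $\tau^2\le C_qk+4\eta(\tau^2+k)$. Thus, for $\eta\le1/8$,
\begin{equation}\label{case2}
\tau^2\le C_qk,\qquad X_0\le C_q\eta^2\theta k.
\end{equation}
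Choose $\eta$ small enough that $X_0\le\theta k$ and $X_0+2t_0X_0^{3/4}(\theta k)^{1/4}<k$. By H\"older's inequality, block $0$ then contributes less than $k$ to the left side of \eqref{stat}. Hence $d_l>0$ in some block $i\ge1$, which implies $|z_{n_{i-1}}|\ge\theta_{i-1}$.

There is therefore a smallest $j\in\{0,\dots,J\}$ with $|z_{n_j}|\ge\theta_j$. Set $S=\{l\le n_j\}$ and $a=bq^{-7j/2}$.

In both cases $\mu\le a\le b$ and $|S|a\le\mu L/2$. Give each remaining tap the step size $(\mu L-|S|a)/(L-|S|)$, which lies in $[\mu/2,\mu]$. Dividing the step sizes by $\mu$ defines $\bG(\bx)$, and we put $\bG(\mathbf0)=\mathbf I$. The gains sum to $L$, lie in $[1/2,\Gamma]$, and do not depend on $\mu$.

\subsubsection{Drift of the Lyapunov function}
The noise-free update is $\bz'=\bz+\bxi$, and \eqref{mom} holds with $\bz$ in place of $\bx$ and $\sigma=0$. Keeping the numbering, we bound $EQ(\bz')-Q(\bz)$ tap by tap. Every first-order Taylor term has nonpositive mean, because $E\xi_l=-a_lz_l$. The remainder of the quartic penalty is at most $C\Omega_{j(l)}(d_l^2\xi_l^2+\xi_l^4)$.

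By \eqref{h1} and \eqref{Xb}, the taps outside $S$ contribute at most
\[
C\mu^2L\tau^2\big(1+\mu^2\tau^2\theta^{-2}\big).
\]
Equations \eqref{par} and \eqref{taub} give $\mu^2\tau^2\theta^{-2}\le C_qb^2k\le1$ for small $\kappa$. Their contribution is therefore at most
\begin{equation}\label{floor}
Cq^{-3}\Delta\tau^2.
\end{equation}
It remains to show that the taps in $S$ outweigh this.

In Case 1, let $Y=\sum_{l\in S}\Omega_{j(l)}d_l^4\ge X_j$. The first-order terms sum to at most $-4aY$. By \eqref{case1},
\[
Z:=a\tau^2(n_j\Omega_j)^{1/2}=b\tau^2(k\theta)^{1/2}q^{3j}\le(\kappa/\eta)Y^{1/2}.
\]
Use \eqref{h2}, the bound $\theta\theta_j^{-3}\le\Omega_j$, and the Cauchy--Schwarz inequality. The remainders total at most $C(aZY^{1/2}+a^2Z^2)$, which is at most $aY$ for small $\kappa$. Thus, for $\kappa\le\eta^2$, the taps in $S$ contribute at most
\[
-3aY\le-3\eta^2\theta b\tau^2\le-\Delta\tau^2.
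\]

In Case 2, \eqref{case2} gives $b\tau^2\le C_q\kappa$ and $(b\tau)^2\le C_q\kappa^2\le1$. There are three positive contributions from $S$.
\begin{itemize}
\item The quartic terms in \eqref{h2} and \eqref{h3} contribute at most
\[
C\theta n_ja^4\tau^4\theta_j^{-3}=C(b\tau)^2\Delta\tau^2.
\]
\item In block $0$ we have $\sum d_l^2\le(kX_0/\theta)^{1/2}\le k$. Its penalty therefore contributes at most
\[
C\theta ka^2\tau^2=Cq^{-7j}\Delta\tau^2.
\]
\item In a block $i$ with $1\le i\le j$, minimality of $j$ gives $|z_l|<\theta_{i-1}=t_i/2$. The penalty of such a tap is zero before the update and at most $\Omega_j(|\xi_l|-\theta_j)_+^4\le\Omega_j\xi_l^{12}\theta_j^{-8}$ afterwards. These blocks contribute at most
\[
Cn_j\Omega_j(a\tau)^{12}\theta_j^{-8}\le C(b\tau)^{10}\Delta\tau^2.
\]
\end{itemize}

If $j=0$, then every tap in $S$ has $|z_l|\ge1$, so $z_lh'(z_l)\ge1/2$. The first-order terms contribute at most
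\[
-\theta bk/2=-\frac{\Delta\tau^2}{2b\tau^2}.
\]
For small $\kappa$, the total from $S$ is again at most $-\Delta\tau^2$.

If $j\ge1$, then block $j$ has at least $n_j/2$ taps, all satisfying $\theta_j\le|z_l|<\theta_{j-1}$. The negative term in \eqref{h3} contributes at most
\[
-\tfrac1{100}\theta\,\theta_{j-1}^{-2/3}n_ja^2\tau^2=-\tfrac1{100}q^{-2}\Delta\tau^2.
\]
For large $q$ and small $\kappa$, this is at least twice as large in magnitude as \eqref{floor} and the three positive contributions together.

In all cases, $EQ(\bz')\le Q(\bz)-q^{-2}\Delta\tau^2/200$. Since $V(\bx')\le s^2Q(\bz')$, we obtain
\[
EV(\bx')\le V(\bx)-q^{-2}\Delta\|\bx\|^2/200,
\]
which proves \eqref{goal}.

\subsubsection{Unknown system and observation noise}
Let $\br(n)$ be a reference vector determined by past data. Put $\bzeta=\bw-\br$ and use the gain $\bG(\bzeta(n))$. By \eqref{upd},
\[
\bzeta'=(\mathbf I-\mu\bG\bu\bu^T)\bzeta+\bp,\qquad
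\bp=\mu\bG\bu\big(\bu^T(\bw_{opt}-\br)+v\big)-(\br'-\br).
\]
There is a finite $M$ such that $V(\bx+\bp)\le(1+\epsilon/2)V(\bx)+M\|\bp\|^2$ for all $\bx,\bp$. This follows from uniform continuity near the unit sphere when $\|\bp\|/\|\bx\|$ is small, and from homogeneity otherwise. Hence
\[
EV(\bzeta')\le(1-\epsilon/2)EV(\bzeta)+M\,E\|\bp\|^2.
\]

For $\br=\mathbf0$, the last term is bounded in time. Alternatively, let $\br$ be an LMS filter with step size $1/(L+2)$, run on the same data from $\br(0)=\mathbf0$. Then $E\|\br-\bw_{opt}\|^2$ converges exponentially to a multiple of $\sigma^2$. Moreover, $E\|\bp\|^2$ is at most a multiple of $E\|\br-\bw_{opt}\|^2+\sigma^2$. We have proved the following.

\begin{theorem}\label{t3}
There is an absolute constant $c_1>0$ with the following property. For every $1\le\Gamma\le L$ there is a map $\bG(\cdot)$, depending only on $L$ and $\Gamma$, whose gains sum to $L$ and lie in $[1/2,\Gamma]$. At each argument the gains take at most two values, and the larger value goes to entries of largest magnitude. For every system, every $\sigma\ge0$ and every $0<\mu\le c_1\Lambda/L$:
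\begin{enumerate}
\item The memoryless rule $\bG(\bw(n))$ gives $\sup_nE\|\bx(n)\|^2<\infty$.
\item The rule $\bG(\bw(n)-\br(n))$, with the auxiliary LMS filter above, gives $\limsup_nE\|\bx(n)\|^2\le M'\sigma^2$, where $M'$ depends only on $L$, $\Gamma$ and $\mu$. If $\sigma=0$, then $E\|\bx(n)\|^2\to0$ exponentially.
\end{enumerate}
\end{theorem}

\subsection{Steady-State MSD of a Tuned Gain Function}
The MSD limit can be attained within the original form \eqref{gain}. Let $\sigma>0$, and fix a system with at most $K$ active taps. Take $\delta\le1$ and $\max(K,1)/L\le\rho\le1$, and put $\Gamma=1/\rho$ and $s=\rho^{1/6}$. Let $f$ equal $1$ on $[0,s]$, equal $\Gamma$ on $[2s,\infty)$, and be linear in between. We choose
\begin{equation}\label{F}
\mathrm F[t]=\rho f\big(t/(\sigma\sqrt\mu)\big).
\end{equation}
Then $\gamma_{min}\le1$ and $\mathrm F\ge\rho$, so $\gamma_l=\mathrm F[|w_l|]$.

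\subsubsection{Small step size limit}
Put $\bchi=\bx/(\sigma\sqrt\mu)$. In this step, $O(\cdot)$ may depend on $L$ and $\rho$. The increment $\bxi$ of $\bchi$ satisfies, for $p=3,4$,
\[
E\xi_l=-\mu g_l\chi_l,\qquad
E\bxi\bxi^T=\mu\bG^2+O(\mu^2\|\bchi\|^2),\qquad
E\|\bxi\|^p=O\big(\mu^{p/2}+\mu^p\|\bchi\|^p\big).
\]
Since $g_l\ge\rho$, expansion gives $E\|\bchi'\|^4\le(1-\rho\mu)\|\bchi\|^4+O(\mu)$ for small $\mu$. Thus $\limsup_nE\|\bchi(n)\|^4$ is bounded uniformly in small $\mu$.

Choose $\mu_i\to0$ and $N_i$ with $\mu_iN_i\to\infty$, and let $\pi_i$ be the average law of $\bchi(0),\dots,\bchi(N_i-1)$. We can arrange that the fourth moments of $\pi_i$ are bounded and that their second moments tend to $\limsup_{\mu\to0}D_+/(\mu\sigma^2)$. Along a subsequence, $\pi_i$ converges weakly to a law $\pi$ with this second moment.

Set $f_l(t)=f(|t|)$ for an inactive tap and $f_l(t)=\Gamma$ for an active tap. Put $\bar f(\bchi)=L^{-1}\sum_lf_l(\chi_l)\in[1,\Gamma]$. On any fixed compact set of $\bchi$, the gains equal $f_l/\bar f$ once $\mu$ is small. For a smooth compactly supported $\varphi$, Taylor's formula gives
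\[
\mu^{-1}\big(E\varphi(\bchi')-\varphi(\bchi)\big)=\mathcal L\varphi(\bchi)+O\big(\sqrt\mu(1+\|\bchi\|^3)\big).
\]
Here the error constant also depends on $\varphi$, and $\mathcal L$ is the generator of
\begin{equation}\label{sde}
d\chi_l=-(f_l/\bar f)\chi_l\,dt+(f_l/\bar f)\,dB_l,
\end{equation}
with independent Brownian motions $B_l$. Summing over time shows that $\int\mathcal L\varphi\,d\pi=0$ for all such $\varphi$.

Echeverr\'ia's theorem \cite[Thm.~4.9.17]{ek} states that a probability law with this property is the marginal of a stationary solution of the martingale problem for $\mathcal L$. The coefficients in \eqref{sde} are locally Lipschitz and grow at most linearly. We may therefore take $\bchi(t)$ to be a stationary solution of \eqref{sde} with law $\pi$.

\subsubsection{Comparison with independent taps}
The taps interact only through $\bar f$. Introduce the clock $\Theta(t)=\int_0^t\bar f^{-2}\,dt'$, which lies between $t/\Gamma^2$ and $t$, and set $\mathbf Y(\Theta(t))=\bchi(t)$. In the new time $\vartheta$, It\^o's formula gives
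\[
d(Y_l^2)=\big(f_l^2-2\bar ff_lY_l^2\big)\,d\vartheta+2f_l|Y_l|\,d\widetilde B_l.
\]
The $\widetilde B_l$ are independent Brownian motions by L\'evy's characterization. Let $Z_l^2$ solve the same equation with $\bar f$ replaced by $1$, using the same Brownian motion and initial value.

We apply the one-dimensional comparison theorem \cite[Thm.~VI.1.1]{iw}. It says that two such solutions stay ordered if the common diffusion coefficient is $1/2$-H\"older, one drift is a Lipschitz function of the state, and the other, adapted, drift is bounded above by that function of its own state. These conditions hold in the variable $Y_l^2$, since $\bar f\ge1$ and $f$ is Lipschitz and constant near zero and infinity. Thus $|Y_l|\le|Z_l|$ at all times.

Given the initial values, the $Z_l^2$ are distributed as the squares of independent diffusions $dZ_l=-f_lZ_l\,d\vartheta+f_l\,dB_l$. Their joint process is nondegenerate and has the invariant product law $\pi_0$ with marginal densities
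\[
p_l(t)\propto f_l(t)^{-2}\exp\Big(-2\int_0^{|t|}\frac{r\,dr}{f_l(r)}\Big).
\]
The function $\Phi(\bz)=\bar f(\bz)^2\|\bz\|^2$ is nondecreasing in every $|z_l|$. Hence
\[
\frac1T\int_0^T\|\bchi\|^2dt=\frac1T\int_0^{\Theta(T)}\Phi(\mathbf Y)\,d\vartheta\le\frac1T\int_0^T\Phi(\mathbf Z)\,d\vartheta.
\]
Birkhoff's theorem on the left and the ergodic theorem for diffusions on the right give
\begin{equation}\label{cmp}
\int\|\bchi\|^2d\pi\le\int\Phi\,d\pi_0.
\end{equation}

\subsubsection{Evaluation of the bound}
Under $\pi_0$, an active tap is $N(0,\Gamma/2)$. For an inactive tap, the unnormalized density is at least $e^{-1}$ on $[0,s]$. It is at most $1$ everywhere, and at most $\Gamma^{-2}e^{-t^2/\Gamma}$ for $t\ge2s$. Since $\Gamma^{-1/2}=s^3$, we obtain
\[
EZ_l^2\le\frac Cs\big(s^3+\Gamma^{-1/2}\big)\le C\rho^{1/3},\qquad
Ef_l\le\frac Cs\big(s+\Gamma^{-1/2}\big)\le C,\qquad Ef_l^2\le C\Gamma.
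\]
For each $l$,
\[
\bar f\le\frac{(K+1)\Gamma}L+\frac1L\sum_{m\ne l,\ m\text{ inactive}}f_m(Z_m).
\]
The right side is independent of $Z_l$. Its second moment is at most $C$, because $\max(K,1)\Gamma\le L$. Thus $E[\bar f^2Z_l^2]\le C\,EZ_l^2$. Summing over $l$ in \eqref{cmp} proves the last result.

\begin{theorem}\label{t4}
Let $\sigma>0$, $0<\delta\le1$ and $\max(K,1)/L\le\rho\le1$. For every fixed system with at most $K$ active taps, the Pt-LMS algorithm \eqref{upd}--\eqref{gain} with the gain function \eqref{F} satisfies
\[
\limsup_{\mu\to0}\frac{D_+}{\mu\sigma^2}\le C\big(L\rho^{1/3}+K/\rho\big).
\]
This matches Theorem~\ref{t2} up to an absolute constant when $K\le L\rho^{4/3}$. For $1\le K\le L$, the choice $\rho=(K/L)^{3/4}$ makes the right side $2CK^{1/4}L^{3/4}$.
\end{theorem}

\section{Discussion}
For independent white Gaussian regressors, the results compare with \eqref{frozen} as follows. The last two columns give orders, and the MSD entries are attained as $\mu\to0$ under the conditions of Theorem~\ref{t4}, with $K\le L\Gamma^{-4/3}$.
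\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Gains independent of the error & Peak gain $\Gamma$ & No peak constraint\\ \hline
Largest stable step size & at most $2/L$ & $\min(\Gamma^{1/3},L^{1/4})/L$ & $L^{-3/4}$\\ \hline
Smallest MSD$/(\mu\sigma^2)$ & at least $L/2$ & $L\Gamma^{-1/3}$ & $L^{2/3}$\\ \hline
\end{tabular}
\end{center}
For $\Gamma>L^{3/4}$, the sparsity condition leaves only the zero system. A rule that knows $\bw_{opt}$ attains the MSD entries for every system, by applying \eqref{F} to the weight errors.

Theorem~\ref{t4} shows that the MSD formula of \cite{gm} can overestimate the true value by an unbounded factor inside the family \eqref{gain}. The gain function responsible varies on the scale $\sigma\sqrt\mu$ of the steady-state fluctuations. The theorem makes no claim about a function $\mathrm F$ that is held fixed as $\mu\to0$.

Theorem~\ref{t2} shows what redistributing a fixed total step size cannot achieve. An LMS filter restricted to the active taps has MSD of order $\mu K\sigma^2$ for small $\mu$. The same order is reported for a thresholding method in \cite{hc}. When $K$ is much smaller than $L^{2/3}$, no admissible gain rule reaches it at the same $\mu$.

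The rules in Theorem~\ref{t3} serve to show that Theorem~\ref{t1} has the right order. Their constants are not practical. For the memoryless rule we prove bounded MSD, while convergence to a nonzero system uses the auxiliary filter. Both rules adjust the size and gain of the selected group at each step. We do not know whether a single time-invariant $\mathrm F$ in \eqref{gain} reaches the step size $cL^{-3/4}$. Our proofs also do not cover regressors taken from a tapped delay line.

\section{Conclusions}
With independent white Gaussian regressors, the dependence of the Pt-LMS gains on the weights can change the order of both the step size limit and the MSD. A peak gain $\Gamma$ allows the stable step size to grow by a factor of order $\min(\Gamma^{1/3},L^{1/4})$. For small step sizes and sufficiently sparse systems, it allows the MSD to fall by a factor of order $\Gamma^{1/3}$. No causal gain rule with the same total and peak gain improves either order.

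\end{document}
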